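\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}

\title{The Critical Number of Halton Points for the Fixed-Node\\
Yau--Yau Filter in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The filter of Yau and Niu, run without restarts, multiplies its weights by
the same Gaussian kernel matrix at every time step. We ask how many Halton
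nodes it needs as the step $\Delta t$ tends to zero. For the first-order
kernel and smooth models on a cube of fixed dimension $r\ge3$, the critical
exponent for convergence in the supremum norm is $r/2+1/4$. If
$n\ge\Delta t^{-\gamma}$ with $\gamma>r/2+1/4$, the computed density
converges uniformly to the filtering density of the cube. The existing
quadrature estimate requires $\gamma>r/2+1$. For $\gamma$ slightly below
$r/2+1/4$, there are sample sizes of order $\Delta t^{-\gamma}$ at which the
weights collapse along an interior coordinate hyperplane, even for the heat
equation. The cause is a spurious potential, quadratic in the quadrature
error, which has unequal strength on different dyadic hyperplanes. The proof
combines homogenization with Evertse's theorem on sums of $S$-units.
\end{abstract}

\section{Introduction}

The conditional density of a diffusion observed in noise is governed by the
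Duncan--Mortensen--Zakai (DMZ) equation \cite{Za}. Representing this density
by weights on deterministic nodes goes back to the point-mass filter of Bucy
and Senne \cite{BS}. Low-discrepancy sequences, such as that of Halton
\cite{Ha}, are attractive nodes because they integrate a fixed smooth
function with error nearly $1/n$. Gerber and Chopin \cite{GC} use such
sequences to move particles in discrete-time models.

The Yau--Yau filter \cite{YY} precomputes a Kolmogorov propagator and
incorporates the observations by multiplication. Its time discretization and
domain truncation are analysed in \cite{YY,SCY}, and a version with a moving
domain appears in \cite{MHZ}. Yau and Niu \cite{YN} replace the propagator by
a Gaussian kernel matrix on $n$ low-discrepancy points. Under regularity and
stability hypotheses, they give the error bound
$O(\Delta t+D^*(n)/\Delta t)$, where $D^*(n)$ is the star discrepancy. The
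constant contains the Hardy--Krause variation of the kernel, which has order
$\Delta t^{-r/2}$ in dimension $r$. For $n=\Delta t^{-\gamma}$, the bound
therefore tends to zero only when $\gamma>r/2+1$. We know of no sharper
result for this algorithm.

Two features of the algorithm suggest a closer look. Its matrix is not
rescaled to be stochastic, so the same local gains and losses of mass recur
at every step. Its output is normalized, so a spatially constant gain is
harmless. Which part of the quadrature error survives both repetition and
normalization, and how many nodes remove it?

We answer this question for Halton nodes, smooth models on a cube, fixed
$r\ge3$, and the first-order kernel without restarts. We prove
(i)~\textbf{uniform convergence} whenever $n\ge\Delta t^{-\gamma}$ with
$\gamma>r/2+1/4$; (ii)~\textbf{collapse of the weights on a hyperplane} for
some $n$ of order $\Delta t^{-\gamma}$, when $\gamma$ is slightly smaller;
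and (iii)~an explicit formula for the \textbf{effective potential} behind
both statements.

The exponent has a short informal explanation. Put $\eps=\sqrt{\Delta t}$.
One step has relative quadrature error about $\eta=1/(n\eps^r)$. Diffusion
averages this error out, leaving a gain of order $\eta^2$ per step. Most of
the gain is removed by normalization. However, the Halton points on the two
sides of $\{x^1=1/2\}$ fit together differently from those on the two sides
of $\{x^1=1/4\}$. The gain is thus different in layers of width $\eps$ around
these hyperplanes. Over $\eps^{-2}$ steps, the layers act as walls of strength
\[
 \eta^2\cdot\eps\cdot\eps^{-2}=n^{-2}\,\Delta t^{-r-1/2}.
\]

Our analytic tools are correctors \cite{BLP}, perturbed test functions
\cite{Ev}, and comparison for monotone schemes \cite{BaSo}. That an
oscillating potential has a quadratic effective potential is known for
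Schr\"odinger operators; see \cite{DVW}. The closest arithmetic work is that
of Levin \cite{Le}. He expands moments of the Halton discrepancy in
characters and separates the tuples whose frequencies cancel, controlling the
rest by $p$-adic linear forms in logarithms. We use a similar separation, but
need savings by powers of $n$, which we obtain from Evertse's theorem
\cite{Eve}. A different irregularity of Halton points at small scales, their
non-Poissonian pair correlation, is proved in \cite{HK}.

\section{The Yau--Yau Algorithm on Halton Nodes}

\subsection{The Filtering Problem on a Cube}
Let $dX_t=f(X_t)\,dt+dB_t$ and $dY_t=h(X_t)\,dt+dB'_t$, with independent
standard Brownian motions $B,B'$ and $Y_0=0$. As in \cite{YN}, the DMZ
equation is posed on a cube with zero boundary values. After rescaling space
and time, the cube is $\Omega=[0,1]^r$. Write
$\mathcal L^*u=\frac12\Delta u-\nabla\cdot(fu)$. The pathwise solution is
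$\sigma=e^{h\cdot Y_t}v$, where
\begin{equation}\label{eq:robust}
 \partial_tv=\mathcal A_tv
 :=e^{-h\cdot Y_t}\mathcal L^*(e^{h\cdot Y_t}v)-\tfrac12|h|^2v,
 \qquad v|_{\partial\Omega}=0,\qquad v(\cdot,0)=\sigma_0 .
\end{equation}
The filtering density of the cube is $\widehat\sigma=\sigma/\int_\Omega\sigma$.

\subsection{Procedure}
Let $p_1=2,\dots,p_r$ be the first $r$ primes. The radical inverse is
$\varphi_p(\sum_jk_jp^j)=\sum_jk_jp^{-j-1}$, for digits $0\le k_j<p$.
Superscripts denote coordinates. Put $\Delta t=T/K$ and $\tau_k=k\Delta t$.
\begin{enumerate}
\item \textbf{Nodes.} Take
$\mathcal P_n=\{(\varphi_{p_1}(k),\dots,\varphi_{p_r}(k)):1\le k\le n\}$,
and set $w_0=\sigma_0$ on $\mathcal P_n$.
\item \textbf{Offline stage.} For $x,y\in\mathcal P_n$, compute
\[
 K_{\Delta t}(x,y)=(2\pi\Delta t)^{-r/2}
 \exp\Bigl(-\tfrac{|x-y|^2}{2\Delta t}-(y-x)\cdot f(x)
 -\Delta t\bigl(\nabla\cdot f+\tfrac12|f|^2\bigr)(x)\Bigr).
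\]
\item \textbf{Online stage.} Set
\begin{equation}\label{eq:scheme}
 w_k(x)=e^{h(x)\cdot(Y_{\tau_k}-Y_{\tau_{k-1}})-\frac12|h(x)|^2\Delta t}\;
 \frac1n\sum_{y\in\mathcal P_n}K_{\Delta t}(x,y)\,w_{k-1}(y).
\end{equation}
\item \textbf{Output.} Return $\widehat w_k=w_k/\sum_yw_k(y)$ and the state
estimate $\sum_xx\,\widehat w_k(x)$.
\end{enumerate}
The factor $1/n$ does not affect the output. As in \cite{YN}, errors are
measured in the supremum norm:
\[
 \operatorname{Err}(n,\Delta t)=\max_{k\le K}\ \max_{x\in\mathcal P_n}
 \bigl|n\,\widehat w_k(x)-\widehat\sigma(x,\tau_k)\bigr| .
\]

\section{Convergence Analysis}

Throughout, $r\ge3$ and $T>0$ are fixed, and
\[
 \boxed{\gamma_*=\frac r2+\frac14 .}
\]

\begin{theorem}[Convergence above the critical exponent]\label{thm:conv}
Under Assumption~\ref{ass}, for every $\gamma>\gamma_*$,
\[
 \sup_{n\ge\Delta t^{-\gamma}}\operatorname{Err}(n,\Delta t)\longrightarrow0
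 \qquad(\Delta t\to0).
\]
In particular, the state estimates converge to the mean of $\widehat\sigma$,
uniformly in $k$.
\end{theorem}
Appendix~\ref{pf:conv} contains the proof, under the following conditions.

\begin{assumption}[Regularity]\label{ass}
The functions $f,h,\sigma_0$ are smooth on a neighbourhood of $\Omega$. On
$\Omega$, the function $\sigma_0$ is nonnegative and not identically zero,
and it vanishes on $\partial\Omega$. The path $Y$ is H\"older continuous with
exponent $1/3$, as observation paths almost surely are.
\end{assumption}

For $a\in\{1/4,1/2\}$, define the slab
$\Sigma_a=[a-\sqrt{\Delta t},\,a+\sqrt{\Delta t}\,]\times[1/4,3/4]^{r-1}$.

\begin{theorem}[Walls below the critical exponent]\label{thm:wall}
There is $c_r>0$ with the following property. Let $f=0$, $h=0$ and
$\sigma_0(x)=\prod_i\sin\pi x^i$. Fix $\gamma\in(\gamma_*-c_r,\gamma_*)$ and
$\delta>0$. For all sufficiently small $\Delta t$, at least a fraction
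$\Delta t^\delta$ of the integers $n\in[\Delta t^{-\gamma},2\Delta t^{-\gamma}]$
satisfy
\[
 \frac1{|\mathcal P_n\cap\Sigma_a|}\sum_{x\in\mathcal P_n\cap\Sigma_a}\widehat w_K(x)
 \ \le\ \Delta t^{(\gamma_*-\gamma)/2}\,\max_{x\in\mathcal P_n}\widehat w_K(x)
\]
for $a=1/4$ or $a=1/2$. For these $n$, the error
$\operatorname{Err}(n,\Delta t)$ is bounded away from zero.
\end{theorem}
The proof is in Appendix~\ref{pf:wall}. In this example the exact density is
proportional to $\sigma_0$ at all times, so it is bounded below on both slabs.
Together, the theorems say that $\gamma_*$ is the infimum of the exponents for
which the conclusion of Theorem~\ref{thm:conv} holds for all such models.

\begin{remark}[Comparison with \cite{YN}]
For $r\ge4$ we have $\gamma_*>2$. The filter can then fail with more nodes
than the rule $n\sim\Delta t^{-2}\log^r(1/\Delta t)$ of \cite{YN} prescribes.
The ``great wall'' reported there is attributed to sparse sampling. The walls
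of Theorem~\ref{thm:wall} arise although the number of nodes in every cube of
side $\sqrt{\Delta t}$ tends to infinity.
\end{remark}

\section{Products of Halton Quadrature Errors}

\subsection{Notation and Norms}
Put
\[
 \eps=\sqrt{\Delta t},\qquad \eta=\frac1{n\eps^r},\qquad
 \lambda=\max(1,\eta^2/\eps).
\]
Unless stated otherwise, $\eps^3\le\eta\le\eps^{1/3}$. We write $A\preceq B$
if $A\le C_\delta\eps^{-\delta}B$ for every $\delta>0$, uniformly in $n$. We
write $u=\cO(A)$ if $\eps^k\|\nabla^ku\|_\infty\preceq A$ for each $k\ge0$. A
quantity is \emph{negligible} if it is $O(\eps^k)$ for every $k$. The symbol
$G_s$ denotes the Gaussian density with covariance $s^2I$, and also
convolution with it. Put $G=G_\eps$, so that $G^j=G_{s_j}$ with
$s_j=\eps\sqrt j$.

Let $P_i^*$ be the least power of $p_i$ above $\eps^{-10r}$. Spread the mass
$1/n$ of each node $x$ uniformly over the cell $x+\prod_i[0,1/P_i^*)$. Call
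the resulting density $\mu$, extend it periodically, and put $\nu=\mu-1$.
We may replace the average in \eqref{eq:scheme} by integration against $\mu$
over $\Omega$, keeping the initial values constant on each cell. Indeed, each
step changes by a factor $1+O(\eps^{10r-2})$, so all weights change by factors
$1+o(1)$.

Since $D^*(n)=O(n^{-1}\log^rn)$, the Koksma--Hlawka inequality \cite{Ni},
summed over unit cubes, gives
\begin{equation}\label{eq:KH}
 \Bigl|\int\varphi\,\nu\Bigr|\preceq\frac1n\sum_{k\le r}\|\nabla^k\varphi\|_{L^1}
 \le\eta\,\|\varphi\|_{(r)},
 \qquad
 \|\varphi\|_{(m)}:=\sum_{k\le m}\eps^k\|\nabla^k\varphi\|_{L^1}.
\end{equation}
This holds both on $\mathbb R^r$ and on the torus.

\begin{definition}[Size and weak seminorm]
A periodic function $\rho$ has \emph{size} $A$ if
$|\int\varphi\rho|\preceq A\|\varphi\|_{(r)}$ for all smooth periodic
$\varphi$. Its weak seminorm is
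\[
 [\rho]=\sup\Bigl\{\Bigl|\int\varphi\rho\Bigr|:\ \int\varphi=0,\
 \|\nabla\varphi\|_{(2r)}\le1\Bigr\}.
\]
\end{definition}
The seminorm ignores constants, as normalization does. Suppose that $\rho$ has
size $A$. Then $G\rho=\cO(A)$, and $u\rho$ has size $AB$ if $u=\cO(B)$.
Moreover,
\begin{gather}
 [\rho]\preceq A,\qquad [(1-G)\rho]\preceq\eps A,\qquad
 [\rho]\preceq\eps A+\sup_{\eps\le s\le1}s^2\|\nabla G_s\rho\|_\infty,
 \label{eq:crit}\\
 [u\rho]\preceq A[u]+B[\rho]\qquad\text{if }u,\nabla u=\cO(B).
 \label{eq:prod}
\end{gather}
The first two bounds follow from Poincar\'e's inequality and from
$\|(1-G)\varphi\|_{(r)}\le C\eps\|\nabla\varphi\|_{(r)}$. The third uses
$G\rho-\int\rho=-\int_\eps^\infty s\,\Delta G_s\rho\,ds$ and exponential decay
for $s>1$. For \eqref{eq:prod}, test $\rho-\int\rho$ against $\varphi u$.
Since $r\ge3$, \eqref{eq:KH} and \eqref{eq:crit} give, for $1\le j\le2\eps^{-2}$,
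\begin{equation}\label{eq:lin}
 G^j\nu=\cO(\eta j^{-3/2}),\quad \eps\nabla G^j\nu=\cO(\eta j^{-2}),\quad
 [G^j\nu]\preceq\eps\eta/j,\quad [\nu]\preceq\eps\eta .
\end{equation}

\subsection{Character Expansion}
Write $e(t)=e^{2\pi\mathrm it}$, and let $\|t\|$ be the distance from $t$ to
$\mathbb Z$. Suppose that $\beta\in\mathbb Q/\mathbb Z$ has a power of $p$ as
denominator. Define a periodic step function in terms of base-$p$ digits by
\[
 \chi_\beta\Bigl(\sum_jt_jp^{-j-1}\Bigr)=\prod_je(\beta t_jp^j).
\]
Let $Q^*=\prod_iP_i^*$ and $\mathbb A=(Q^*)^{-1}\mathbb Z/\mathbb Z$. Each
$\alpha\in\mathbb A$ is uniquely a sum $\alpha^1+\dots+\alpha^r$, where the
denominator $P_i=P_i(\alpha)$ of $\alpha^i$ is a power of $p_i$. The functions
$\chi_\alpha(x)=\prod_i\chi_{\alpha^i}(x^i)$ form an orthonormal basis of the
functions constant on cells. At the $k$th node, $\chi_\alpha=e(k\alpha)$. Hence
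\begin{equation}\label{eq:four}
 \nu=\sum_{\alpha\ne0}\widehat\mu(\alpha)\chi_\alpha,\qquad
 |\widehat\mu(\alpha)|=\frac{|\sin\pi n\alpha|}{n|\sin\pi\alpha|}
 \le\frac1{n\|\alpha\|}.
\end{equation}

\begin{definition}[Local form]
Let $\Phi$ be a Schwartz function on $(\mathbb R^r)^m$, and let
$\ell_1,\dots,\ell_m\in[\eps/2,1]$. A \emph{form} with these scales is a sum
\[
 F(x)=\sum_{(\alpha_1,\dots,\alpha_m)}\int\Phi(y_1,\dots,y_m)
 \prod_{j=1}^m\widehat\mu(\alpha_j)\,\chi_{\alpha_j}(x+\ell_jy_j)\,dy
\]
over an arbitrary set of tuples of nonzero elements of $\mathbb A$. Its
\emph{resonant part} $F^\circ$ consists of the terms with $\sum_j\alpha_j=0$,
and $F'=F-F^\circ$.
\end{definition}

\begin{theorem}[Equidistribution of forms]\label{thm:form}
Let $A=\prod_j(n\ell_j^r)^{-1}$, $\ell_-=\min_j\ell_j$ and
$\ell_+=\max_j\ell_j$. Then:
\begin{enumerate}
\item[(a)] $F^\circ=\cO(A)$ and $F'=\cO(A)$.
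\item[(b)] For each $i$, the difference between $F^\circ$ and its average in
$x^i$ has a periodic primitive in $x^i$ of modulus $\preceq A\ell_+$.
\item[(c)] $\|G_sF'\|_\infty\preceq A(\ell_+/\ell_-)^r(\ell_+/s)^{r-1}$ for
$0<s\le1$.
\item[(d)] $[F]\preceq A\,\ell_+(\ell_+/\ell_-)^{3/2}$.
\end{enumerate}
In (b)--(d), the dependence on $\Phi$ is through one fixed Schwartz seminorm.
\end{theorem}

\begin{corollary}[Quadratic errors]\label{cor:quad}
Let $S$ be $\nu\,G^j\nu$ or $G\nu\,G^j\nu$, and split $S=S^\circ+S'$ in the
same way. For $1\le j,k\le\eps^{-2}$, put $A_j=\eta^2j^{-3/2}$. Then
\[
 [S],\ [GS],\ [GS^\circ]\preceq\eps A_j,\qquad
 G^kS'=\cO(A_j/k),\qquad [G^kS']\preceq\eps A_jk^{-1/2}.
\]
\end{corollary}
Both statements are proved in Appendix~\ref{pf:form}.

\section{The Effective Potential}

Let $J=\lfloor\eps^{-\theta}\rfloor$, where $\theta\in(0,1/100]$ is a small
constant depending only on $r$. Define
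\[
 \boxed{V=\sum_{j=1}^J\ \sum_{\alpha\ne0}|\widehat\mu(\alpha)|^2\,
 G\bigl(\overline{\chi_\alpha}\,G^j\chi_\alpha\bigr).}
\]
The next theorem identifies $V$ as the gain per step that remains after
averaging and normalization.

\begin{theorem}[Approximate ground state]\label{thm:cell}
There are $\theta,c_0>0$ for which the following holds when $\eps$ is small.
There are a periodic function $\phi=1+\cO(\eta)$ and a number $\kappa$ with
$|\kappa-1|\preceq\eta^2$ such that
\[
 G(\mu\phi)=(\kappa+W)\phi,\qquad W=\cO(\eta^2),\qquad \int W\varpi=0,
\]
where $\varpi=\mu\phi^2$. Moreover,
\[
 [V]\preceq\eps\eta^2,\qquad
 [W\varpi-V]+\eta^2[\varpi]\preceq\lambda^2\eps^{2+c_0}.
\]
\end{theorem}
See Appendix~\ref{pf:cell} for the proof. The bound on $[V]$ is essentially
attained, as one sees by comparing two hyperplanes. Put
\[
 g(n)=\int_{\Omega\cap\{|x^1-1/2|<1/8\}}V-\int_{\Omega\cap\{|x^1-1/4|<1/8\}}V .
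\]

\begin{theorem}[Unequal walls]\label{thm:gap}
Fix $\gamma\in(\gamma_*-1/20,\gamma_*)$ and $0<\delta<1/100$. For small
$\eps$, at least a fraction $\eps^{3\delta}$ of the integers
$n\in[\Delta t^{-\gamma},2\Delta t^{-\gamma}]$ satisfy
$|g(n)|\ge\eps^{1+3\delta}\eta^2$.
\end{theorem}
This is proved in Appendix~\ref{pf:gap}.

\section{Conclusions}

For fixed $r\ge3$, the fixed-node filter on Halton points has critical
exponent $r/2+1/4$ for uniform convergence. The term $r/2$ resolves the
kernel, and the additional $1/4$ suppresses the walls. The failure theorem
concerns the supremum norm, a window of exponents below $\gamma_*$, and a set
of sample sizes of the stated density. We do not claim failure for every
smaller $n$, or failure of the state estimate itself. The constants depend on
$r$ and are ineffective, because Evertse's theorem is. Dimensions one and two,
Sobol nodes, and restarts are not treated.

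\appendix
\section{Arithmetic of the Halton Sequence}

\subsection{A Spacing Estimate}
We use the rational case of \cite[Theorem 2]{Eve}, a consequence of the
$p$-adic subspace theorem.

\begin{theorem}[Evertse]
Let $\mathcal S$ be a finite set of places of $\mathbb Q$ containing $\infty$,
let $\emptyset\ne\mathcal S'\subset\mathcal S$, and let $\delta>0$. If no
nonempty subsum of the integers $y_0,\dots,y_m$ vanishes, then
\[
 \prod_k\prod_{v\in\mathcal S}|y_k|_v\ \prod_{v\in\mathcal S'}|y_0+\dots+y_m|_v
 \ \ge\ c\,\bigl(\max_k|y_k|\bigr)^{-\delta}\prod_{v\in\mathcal S'}\max_k|y_k|_v ,
\]
where $c=c(\mathcal S,m,\delta)>0$.
\end{theorem}

\begin{lemma}\label{lem:space}
Let $Q=\prod_iP_i$, where $P_i\mid P_i^*$, and let
$\emptyset\ne I\subset\{1,\dots,r\}$. For $i\in I$, let $P_i'\mid P_i$ and
$1\le Z_i\le2Q^*$. Put $Q'=\prod_IP_i'$. Let $\mathcal B$ be the set of
integers $0<|b|\le Q$ such that, for each $i\in I$,
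\[
 b\equiv z_iQ/P_i\pmod{P_i'}\qquad\text{for some integer }|z_i|\le Z_i .
\]
Then
\[
 \sum_{b\in\mathcal B}\frac1{|b|}\preceq
 \Bigl(\frac1{Q'}+\max_{j\in I}\frac{P_j}{Z_jQ}\Bigr)\prod_{i\in I}Z_i .
\]
\end{lemma}

\begin{proof}
It suffices to prove this bound for a single term $1/|b|$, allowing
$|b|\le2Q$ and $|z_i|\le2Z_i$. Applied to differences, it then bounds the
spacing of $\mathcal B\cup\{0\}$, and summation costs only a logarithm.

Take $\mathcal S=\{\infty,p_1,\dots,p_r\}$, $y_0=b$ and $y_i=-z_iQ/P_i$.
Then $\prod_{\mathcal S}|y_i|_v\le|z_i|$, and $Q'$ divides $y_0+\sum_Iy_i$.
All these integers are bounded by a fixed power of $1/\eps$.

Suppose that a subsum containing $y_0$ vanishes. Choose a minimal one,
$b=-\sum_{I'}y_i$. Evertse's theorem for $(y_i)_{i\in I'}$, with
$\mathcal S'=\{\infty\}$, gives $|z_j|Q/P_j\preceq|b|\prod_{I'}|z_i|$ for
$j\in I'$. This yields the second term of the bound.

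Otherwise, delete vanishing subsums until none remains. The term $y_0$
survives and the total is unchanged. Apply the theorem with
$\mathcal S'=\{p_1,\dots,p_r\}$. The factor $\prod_{\mathcal S'}|b|_v$ on the
left is at most the product of maxima on the right. Hence
$Q'\preceq|b|\prod_IZ_i$, which yields the first term.
\end{proof}

\subsection{Two Estimates in One Variable}
Let $\beta$ have denominator $P=p^m$, where $p=p_i$ and $P\le P_i^*$. Let
$\eps/2\le\ell\le1$ and $q=\ell P$. For $P'\mid P$, put
$z(P')=\max(1,P'\|(P/P')\beta\|)$. Define
\[
 \Gamma_\ell(\beta)=\sum_{P'\mid P}\frac{P'}{\max(z(P'),\ell P')},\qquad
 d_\ell(\beta)=
 \begin{cases}1,&q\le1,\\
 q^{-2}\sum_{P'\mid P,\ P'\le q}P'/z(P'),&q>1.\end{cases}
\]
Thus $\Gamma_\ell\ge1$ and $d_\ell\le2\min(1,1/q)$. The intervals of level $l$
are $I_{l,a}=\varphi_p(a)+[0,p^{-l})$, for $0\le a<p^l$. By definition,
\begin{equation}\label{eq:cov}
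 \chi_\beta(\varphi_p(a)+t)=e(a\beta)\chi_\beta(t)\qquad(0\le t<p^{-l}).
\end{equation}

\begin{lemma}\label{lem:1d}
\emph{(a)} For Schwartz functions $\varphi$,
$|\int\varphi\chi_\beta|\le Cd_\ell(\beta)\sum_{k\le2}\ell^k\|\varphi^{(k)}\|_{L^1}$.

\emph{(b)} Suppose that $|u|\le1$, and that
$u(\varphi_p(a)+t)=e(a\beta)u(t)$ whenever $a<p^l$ and
$\ell\le t\le p^{-l}-\ell$. Then every interval $I\subset[0,1]$ satisfies
$|\int_Iu|\preceq\ell\Gamma_\ell(\beta)+1/P$. If $\beta=0$, then also
$|\int_I(u-\int_0^1u)|\preceq\ell$.
\end{lemma}

\begin{proof}
An interval is a union of $O(1)$ intervals of each level, up to a remainder
of length $O(p^{-l})$ if we stop at level $l$.

(a) Assume $q>1$. The primitive $H$ of $\chi_\beta$ with $H(0)=0$ vanishes at
the multiples of $p/P$, and $|H|\le p/P$. By \eqref{eq:cov}, its integral over
an interval of level $l<m$ is a geometric sum with ratio $e(p^l\beta)$. This
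sum is $O(P^{-2}\|p^l\beta\|^{-1})$. The integral of $H$ over any interval of
length at most $\ell$ is therefore $O(\ell^2d_\ell(\beta))$. Write
$\int\varphi\chi_\beta=-\int\varphi'H$, and integrate by parts on consecutive
intervals of length $\ell$.

(b) Put $u_l=\int_{I_{l,0}}u$. Then
$\int_{I_{l,a}}u=e(a\beta)u_l+O(\ell)$, and so
\[
 u_l=u_{l+1}\sum_{a<p}e(ap^l\beta)+O(\ell).
\]
Iterate until the intervals have length at most $\ell$. The products of
successive multipliers are geometric sums with ratio $e(p^l\beta)$ and
$O(1/\ell)$ terms. Thus $|u_l|\preceq\ell\min(1/\ell,\|p^l\beta\|^{-1})$ for
$l<m$. The pieces of $I$ of level at least $m$ have total length $O(1/P)$,
which proves the first claim. If $\beta=0$, all integrals of level $l$ are
within $O(\ell)$ of their average $p^{-l}\int_0^1u$. This proves the second.
\end{proof}

\subsection{Weights on Frequencies}
For $\eps/2\le\ell\le\ell'\le1$, put
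\[
 \omega_\ell(\alpha)=\frac{\ell^r}{\|\alpha\|}\prod_id_\ell(\alpha^i)
 \quad(\alpha\ne0),\qquad
 \Theta_{\ell,\ell'}(\alpha)=\min\Bigl(1,\frac{(\ell')^r}{\|\alpha\|}\Bigr)
 \prod_i\min\Bigl(1,\frac1{\ell P_i}\Bigr).
\]
Call $\alpha$ \emph{$\ell$-exceptional} if $\max_iP_i>\ell^{-r}$.

\begin{lemma}\label{lem:wt}
Let $\eps/2\le\ell_-\le\ell\le\ell_+\le1$.
\begin{enumerate}
\item[(a)] $\sum_\alpha\omega_\ell(\alpha)\preceq1$, and the sum over
$\ell$-exceptional $\alpha$ is $\preceq\ell^{r-1}$.
\item[(b)] $\omega_\ell(\alpha)\preceq\Theta_{\ell,\ell}(\alpha)$ if $\alpha$
is not $\ell$-exceptional.
\item[(c)] $\Theta_{\ell,\ell}*\Theta_{\ell_-,\ell_+}\preceq\Theta_{\ell_-,\ell_+}$
on $\mathbb A$.
\item[(d)] $\sum_{\alpha\ne0}\Theta_{\ell_-,\ell_+}(\alpha)
\prod_{i<r}\bigl(\ell_+\Gamma_{\ell_+}(\alpha^i)+1/P_i\bigr)
\preceq(\ell_+/\ell_-)^r\,\ell_+^{r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
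Write $\alpha=b/Q$, with $Q=\prod P_i$ and $|b|\le Q/2$, and put
$q_i=\ell P_i$. If $\alpha^i=u_i/P_i$, then $b\equiv u_iQ/P_i\pmod{P_i}$. So
the congruences of Lemma~\ref{lem:space} hold whenever $Z_i\ge z(P_i')$. There
are $\preceq1$ choices of the $P_i$, the $P_i'$ and dyadic values of the $Z_i$,
and we may fix them.

(a) The first claim follows from
$\omega_\ell\le C|b|^{-1}\prod_i\min(1,q_i)$. If $P_j>\ell^{-r}$, retain the
exact factor $d_\ell(\alpha^j)$ and use Lemma~\ref{lem:space} with $I=\{j\}$.
Since $P_j'\le q_j$, the sum over $b$ is
\[
 \preceq q_j^{-1}\Bigl(1+\frac{q_jP_j}Q\Bigr)\prod_{i\ne j}\min(1,q_i)
 \le2\ell^{r-1}.
\]

(b) Let $I=\{i:q_i>1\}$. Clearly
$\omega_\ell\le C\ell^r\|\alpha\|^{-1}\prod_Iq_i^{-1}$, so it remains to prove
$\omega_\ell\preceq\prod_Iq_i^{-1}$. This is trivial if $I$ is empty.
Otherwise, Lemma~\ref{lem:space} and $Q'\le\prod_Iq_i$ give
\[
 \omega_\ell\prod_Iq_i
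 =\prod_{i\notin I}q_i\sum_{(P_i')}\frac{Q'}{|b|\prod_Iz(P_i')}
 \preceq1+\frac{\max_jP_j}Q\prod_{i=1}^rq_i\le2 .
\]

(c) Use the gauges $|\alpha|_0=\|\alpha\|$ and $|\alpha|_i=P_i(\alpha)$. Each
satisfies $|\beta+\beta'|\le2\max(|\beta|,|\beta'|)$. The two weights are
products, over the gauges, of factors $m_t=\min(1,t/|\cdot|)$ and $m_{t'}$
with $t\le t'$. For $\alpha=\beta+\beta'$, we claim that
\[
 m_t(\beta)\,m_{t'}(\beta')\le2m_{t'}(\alpha)\max\bigl(m_t(\beta),m_t(\beta')\bigr).
\]
This is clear if $m_{t'}(\beta')\le2m_{t'}(\alpha)$. Otherwise $|\alpha|>t'$
and $|\beta|\ge|\alpha|/2$. Then $m_t(\beta)\le2m_{t'}(\alpha)t/t'$, while
$(t/t')m_{t'}\le m_t$, and the claim follows.

It remains to show that $\sum_\beta\prod_{i=0}^rm_{t_i}(\beta-\beta_i)\preceq1$
for $\beta_i\in\{0,\alpha\}$, where $t_0=\ell^r$ and $t_i=1/\ell$ for $i\ge1$.
Given $R_i\ge1$, the conditions $|\beta-\beta_i|_i\le R_it_i$ confine $\beta$
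to an arc of length $2R_0\ell^r$. They also confine it to a coset of a
subgroup of order at most $\ell^{-r}\prod_{i\ge1}R_i$. So they have at most
$3\prod_{i\ge0}R_i$ solutions. Sum over dyadic $R_i$.

(d) The summand is at most
\[
 C(\ell_+/\ell_-)^r\,\ell_+^{r-1}\,\min(1,\ell_+P_r)\,
 \frac1{|b|}\prod_{i<r}\Gamma_{\ell_+}(\alpha^i).
\]
Apply Lemma~\ref{lem:space} with $I=\{1,\dots,r-1\}$ and $Z_i\ge\ell_+P_i'$.
Since $Q'/P_j'\le Q/(P_jP_r)$, it gives
$\sum_b|b|^{-1}\prod_{i<r}\Gamma_{\ell_+}(\alpha^i)\preceq1+1/(\ell_+P_r)$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{thm:form} and Corollary \ref{cor:quad}}
\label{pf:form}
\begin{proof}
By a dyadic partition of unity, we may assume that $\Phi$ is supported in a
ball of radius $R$, provided that the constants grow polynomially in $R$. The
radius only multiplies the errors $O(\ell)$ in Lemma~\ref{lem:1d}(b), so we
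take $R=1$.

Apply Lemma~\ref{lem:1d}(a) in each of the $rm$ variables and use
\eqref{eq:four}. The term with frequencies $(\alpha_j)$ is bounded by
$CA\prod_j\omega_{\ell_j}(\alpha_j)$. Derivatives of forms are forms, so
Lemma~\ref{lem:wt}(a) gives (a).

Put $\alpha=\sum_j\alpha_j$. By \eqref{eq:cov}, the term, divided by its
bound, satisfies the hypothesis of Lemma~\ref{lem:1d}(b) in the variable
$x^i$, with $\beta=\alpha^i$ and $\ell=\ell_+$. The case $\alpha=0$ gives (b).

For (c), first discard the tuples in which some $\alpha_j$ is
$\ell_j$-exceptional. They contribute $\preceq A\ell_+^{r-1}$. The periodized
one-dimensional Gaussian has supremum and variation $O(1/s)$. Convolution in
one variable preserves the hypothesis of Lemma~\ref{lem:1d}(b) in the others.
Hence applying $G_s$ multiplies the bound for a term by a factor
\[
 \preceq s^{1-r}\prod_{i<r}\bigl(\ell_+\Gamma_{\ell_+}(\alpha^i)+1/P_i\bigr).
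\]
By Lemma~\ref{lem:wt}(b),(c), the remaining tuples with sum $\alpha$ have
total weight $\preceq\Theta_{\ell_-,\ell_+}(\alpha)$. Now (c) follows from
Lemma~\ref{lem:wt}(d).

Part (b) implies $s^2\|\nabla G_sF^\circ\|_\infty\preceq A\ell_+$. Parts (a)
and (c) imply
\[
 s^2\|\nabla G_sF'\|_\infty\le Cs\|G_{s/2}F'\|_\infty
 \preceq A\ell_+(\ell_+/\ell_-)^{r/(r-1)} .
\]
As $r/(r-1)\le3/2$, \eqref{eq:crit} gives (d).

For the corollary, let $\eps/2\le s\le1$. If $s\le2s_j$, then $G_sS$ is a form
with scales $(s,s_j)$. Its kernel $\Phi$ is a Gaussian whose covariance is
bounded above and below, and we apply (a). If $s>2s_j$, we apply (b) and (c)
to $G_{s_j}S$, which has two equal scales. In both cases,
\[
 s^2\|\nabla G_sS^\circ\|_\infty\preceq\eps A_j,\qquad
 \|G_sS'\|_\infty\preceq A_j(\eps/s)^2 .
\]
Since $S$ has size $A_j$, all the assertions follow from \eqref{eq:crit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cell}}\label{pf:cell}
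\begin{proof}
\textbf{Construction.} Let $N=\lfloor\eps^{-2}\rfloor$ and $S_j=\nu\,G^j\nu$,
so that $V=\sum_{j\le J}GS_j^\circ$. Define
\[
 \psi=\sum_{j=1}^NG^j\nu,\qquad Z=\sum_{j=1}^JGS_j',\qquad
 \xi=\sum_{k=0}^{J-1}G^kZ,\qquad \phi=1+\psi+\xi .
\]
By \eqref{eq:lin} and Corollary~\ref{cor:quad}, $\psi=\cO(\eta)$,
$[\psi]\preceq\eps\eta$, $\xi=\cO(\eta^2)$ and $[V]\preceq\eps\eta^2$.
Direct calculation gives
\[
 E:=G(\mu\phi)-\phi=E_2+G(\nu\xi)+G^{N+1}\nu,
\]
where
\[
 E_2=G(\nu\psi)+(G-1)\xi=V+G^JZ+\sum_{J<j\le N}GS_j .
\]
Here $G^{N+1}\nu=\cO(\eta\eps^3)$, so $E=\cO(\eta^2)$. Put
$\kappa=1+\int\mu\phi E/\int\varpi$. Then $W=E/\phi-(\kappa-1)$ is
$\cO(\eta^2)$, and
\begin{equation}\label{eq:Wpi}
 W\varpi=E+(\mu\phi-1)E-(\kappa-1)\varpi
\end{equation}
has mean zero. The terms containing $G^{N+1}\nu$ have seminorm
$\preceq\eps^3$. We estimate the others according to their degree in $\nu$.

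\textbf{Degree two.} Corollary~\ref{cor:quad} gives
$[E_2-V]\preceq\eps\eta^2J^{-1/2}$.

\textbf{A bound for every degree.} A term of degree $m$ in $\mu\phi E$ or in
$\varpi$ has size $\eta^m$. Truncating each $\psi$ in it to $j\le J$ changes
it by size $\eta^mJ^{-1/2}$. After one application of $G$, the truncated term
is a sum of $J^{O(1)}$ forms with all scales equal to $\eps$. Their kernels
are Gaussians with covariance between $cI$ and $CJI$. By
Theorem~\ref{thm:form}(d) and \eqref{eq:crit}, the term has seminorm
\[
 \preceq\eta^m(J^{-1/2}+J^C\eps).
\]
We use this for $m\ge4$ in $\mu\phi E$, and for $m\ge2$ in $\varpi$. The
linear part $\nu+2\psi$ of $\varpi$ has seminorm $\preceq\eps\eta$. The term
$G(\nu\xi)$ needs no truncation, so $[G(\nu\xi)]\preceq J^C\eps\eta^3$.

\textbf{Degree three.} It remains to estimate $(\nu+\psi)E_2$. Split
$\psi=\psi_<+\psi_>$ at $j=\eps^{-4/7}$. By \eqref{eq:lin},
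\[
 \psi_>=\cO(\eta\eps^{2/7}),\qquad \eps\nabla\psi_>=\cO(\eta\eps^{4/7}),\qquad
 [\psi_>]\preceq\eps\eta .
\]
Thus \eqref{eq:KH} gives $G(\nu\psi_>)=\psi_>G\nu+\cO(\eta^2\eps^{4/7})$. Put
$E_<=G(\nu\psi_<)+(G-1)\xi$. Up to a remainder of size $\eta^3\eps^{4/7}$,
\[
 (\nu+\psi)E_2=(\nu+\psi_<)E_<+\psi_>\bigl(E_<+(\nu+\psi_<)G\nu\bigr).
\]
The last bracket has size $\eta^2$. By Corollary~\ref{cor:quad} and
\eqref{eq:crit}, its seminorm is $\preceq\eps\eta^2$. By \eqref{eq:prod}, its
product with $\psi_>$ has seminorm $\preceq\eta^3\eps^{4/7}$.

After one application of $G$, the first product is a sum of forms with scales
$(\eps,s_j,s_{j'})$. Those involving $\xi$ cost a factor $J^C$, as above.
Theorem~\ref{thm:form}(d) gives
\[
 [(\nu+\psi_<)E_<]\preceq J^C\eps\eta^3
 \sum_{j,j'\le\eps^{-4/7}}(jj')^{-3/2}\max(j,j')^{5/4}
 \preceq J^C\eta^3\eps^{4/7}.
\]

\textbf{Conclusion.} Insert these estimates in \eqref{eq:Wpi} and use
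$\eta^2\le\lambda\eps$. We obtain
\[
 [W\varpi-V]+\eta^2[\varpi]\preceq\lambda^2\eps^2\bigl(J^{-1/2}+J^C\eps^{1/14}\bigr).
\]
The constant $C$ depends only on $r$. Choose $\theta$ with $C\theta<1/14$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{pf:conv}
With $\phi$ from Theorem~\ref{thm:cell}, define
\[
 \cD u(x)=\frac1{\phi(x)}\int_{\mathbb R^r}G(x-y)\bigl(u(y)-u(x)\bigr)(\mu\phi)(y)\,dy .
\]
If $\eps\nabla u=\cO(A)$, then \eqref{eq:KH} gives
\begin{equation}\label{eq:D1}
 \cD u=(G-1)u+\cO(\eta A).
\end{equation}
For periodic $u$ and $\varphi$, integrating over $x\in\Omega$ and
$y\in\mathbb R^r$, symmetry gives
\[
 \int\varphi\varpi\cD u=-\frac12\iint G(x-y)(\varphi(y)-\varphi(x))(u(y)-u(x))
 (\mu\phi)(x)(\mu\phi)(y).
\]
Use \eqref{eq:KH} in each variable to replace $\mu\phi$ by $1$. This yields
\begin{equation}\label{eq:D2}
 \int\varpi\cD u=0,\qquad [\varpi\cD u-(G-1)u]\preceq\eps\eta A .
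\end{equation}

\begin{lemma}[Poisson equation]\label{lem:poisson}
Let $\rho=\cO(A)$ be periodic, with $\int\rho\varpi=0$ and
$[\rho\varpi]\preceq\eps A$. Then there is a periodic $U$ with
$\eps\nabla U=\cO(A)$ and $\cD U=-\rho+\cO(\eps^3A)$.
\end{lemma}

\begin{proof}
Put $u=\rho+\sum_{j\ge1}G^j(\rho\varpi)$. Testing against derivatives of the
periodic heat kernel gives $\eps\nabla G^j(\rho\varpi)=\cO(Ae^{-j\eps^2}/j)$.
Hence $\eps\nabla u=\cO(A)$. Also $(1-G)u=\rho+G(\rho(\varpi-1))$, and
$\rho(\varpi-1)$ has size $\eta A$. By \eqref{eq:D1}, the residual
$\rho_1=\rho+\cD u$ is $\cO(\eta A)$. Furthermore,
\[
 \rho_1\varpi=\bigl(\varpi\cD u-(G-1)u\bigr)+(1-G)\bigl(\rho(\varpi-1)\bigr).
\]
By \eqref{eq:D2} and \eqref{eq:crit}, $\rho_1$ satisfies the hypotheses with
$\eta A$ in place of $A$. Since $\eta\le\eps^{1/3}$, nine iterations suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
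\textbf{Correctors.} Suppose first that $\eta\ge\eps^3$. Since
$\gamma>\gamma_*$, Theorem~\ref{thm:cell} gives $W=\cO(\eps^{1+c})$ and
$[W\varpi]\preceq\eps^{2+c}$ for some $c>0$. Lemma~\ref{lem:poisson} supplies
a function $U$, which we take to have mean zero, such that uniformly
\begin{equation}\label{eq:U}
 U=o(1),\qquad \nabla U=o(1),\qquad W+\cD U=o(\eps^2).
\end{equation}

Next put $\vartheta=\eps^2\sum_{j=1}^Nj\,\nabla G^j\nu$. By \eqref{eq:lin},
$\vartheta=\cO(\eps\eta)$ and $(1-G)\vartheta=\eps^2\nabla\psi+\cO(\eps^3)$.
For the identity map,
\[
 \cD x=\eps^2\phi^{-1}\nabla G(\mu\phi)=\eps^2\nabla\psi+\cO(\eps\eta^2).
\]
Therefore \eqref{eq:D1} gives
\begin{equation}\label{eq:harm}
 \cD(x+\vartheta)=\cO(\eps\eta^2+\eps^3)=o(\eps^2).
\end{equation}
If $\eta<\eps^3$, then \eqref{eq:KH} holds with $\eps^3\|\varphi\|_{(r)}$ as
its final bound. In that case \eqref{eq:U} and \eqref{eq:harm} hold with
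$\phi=\kappa=1$, $W=G\nu$ and $U=\vartheta=0$.

\textbf{Consistency.} Extend $h$ smoothly with compact support, and put
$v_k=\kappa^{-k}e^{-h\cdot Y_{\tau_k}}w_k$. The scheme becomes
$v_k=\mathcal T_k(1_\Omega v_{k-1})$, where
\begin{align*}
 \mathcal T_ku(x)&=\kappa^{-1}\int G(x-y)R_k(x,y)u(y)\mu(y)\,dy,\\
 \log R_k(x,y)&=(h(y)-h(x))\cdot Y_{\tau_{k-1}}-(y-x)\cdot f(x)
 -\eps^2\bigl(\nabla\cdot f+\tfrac12|f|^2+\tfrac12|h|^2\bigr)(x).
\end{align*}
Let $z(x,t)$ be a test function whose spatial derivatives, including $z$
itself, are bounded and $C^1$ in time. Put
\[
 q=\nabla z+\bigl(\nabla(h\cdot Y_t)-f\bigr)z,\qquad
 z_k=\phi\,e^U(z+\vartheta\cdot q)\big|_{t=\tau_k},
\]
with $f$ extended in the same way as $h$. Then $z_k=z(\cdot,\tau_k)+o(1)$.

The measure $\phi(x)^{-1}G(x-y)(\mu\phi)(y)\,dy$ has mass $\kappa+W(x)$. About
$x$, its second moments are $\eps^2(I+o(1))$ and its third absolute moments
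are $O(\eps^3)$. Expand $R_k(x,y)z(y)$ to second order in $y-x$, and
$e^{U(y)-U(x)}$ to first order. Replacing $R_k(x,y)q(y)$ by $q(x)$ in the term
containing $\vartheta(y)$ costs $o(\eps^2)$. At $t=\tau_{k-1}$ we obtain
\[
 \frac{\kappa\,\mathcal T_kz_{k-1}}{\phi\,e^U}
 =(\kappa+W+\cD U)(z+\vartheta\cdot q)+q\cdot\cD(x+\vartheta)
 +\eps^2\mathcal A_tz+o(\eps^2).
\]
Over one time step $q$ changes by $O(\eps^{2/3})$, while
$\vartheta=\cO(\eps^{3/2})$. Together with \eqref{eq:U} and \eqref{eq:harm},
this gives, uniformly on $\Omega$ and in $k$,
\begin{equation}\label{eq:cons}
 \mathcal T_kz_{k-1}-z_k=\Delta t\,\bigl(\mathcal A_tz-\partial_tz+o(1)\bigr).
\end{equation}

\textbf{Comparison.} Fix a small $\delta>0$. For a large $C$ independent of
$\delta$, the function $z=Ce^{Ct}(1-e^{-C(x^i+\delta)})$ is a strict
supersolution of \eqref{eq:robust} on $\Omega$, and initially exceeds
$\sigma_0$. Extend it from $\Omega$ to a test function with a positive lower
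bound. Positivity of $\mathcal T_k$ and \eqref{eq:cons} give $v_k\le z_k$ by
induction. The same argument applies at every face, and the maximum principle
gives the same bounds for $v$. Thus $v_k$ and $v$ are bounded, and both are
$O(\delta)$ within distance $\delta$ of $\partial\Omega$.

By interior parabolic regularity, $z^\pm=v\pm C'\delta e^{C't}$ agree with
test functions at distance at least $\delta/2$ from $\partial\Omega$. For large
$C'$ they are a strict supersolution and a strict subsolution there. The
functions $z_k^\pm$ enclose $v_k$ when $k=0$, and for every $k$ at distances
between $\delta/2$ and $\delta$ from the boundary. Jumps longer than
$\delta/2$ are negligible. By \eqref{eq:cons} and induction, they also enclose
$v_k$ at distances greater than $\delta$.

Letting $\eps\to0$ and then $\delta\to0$ shows that
$v_k-v(\cdot,\tau_k)\to0$ uniformly. The factor $\kappa^k$ cancels on
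normalization. Finally, the nodes equidistribute, and $\int_\Omega\sigma$ is
bounded below on $[0,T]$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{pf:gap}
\begin{proof}
Let $\mathbf e$ be the first coordinate vector. On $\{|x^1-1/4|<1/8\}$ put
\[
 D(x)=V(x+\mathbf e/4)-V(x),
\]
so that $g(n)=\int D$. By \eqref{eq:cov} at level two, a term of $D$ with
index $j$ is negligible outside $|x^1-1/4|\le s_j\log(1/\eps)$. Hence
\begin{equation}\label{eq:DL1}
 |g(n)|\le\|D\|_{L^1}\preceq\sum_{j\le J}\eta^2j^{-3/2}s_j\preceq\eps\eta^2 .
\end{equation}
By \eqref{eq:four},
\begin{equation}\label{eq:g}
 n^2g(n)=\sum_{\alpha\ne0}\frac{2-e(n\alpha)-e(-n\alpha)}{4\sin^2\pi\alpha}\,g_\alpha,
 \qquad
 g_\alpha=\sum_{j\le J}b_j(\alpha^1)
 \prod_{i\ge2}\langle\chi_{\alpha^i},G^j\chi_{\alpha^i}\rangle,
\end{equation}
where
\[
 b_j(\beta)=\operatorname{Re}\Bigl(\int_{3/8}^{5/8}-\int_{1/8}^{3/8}\Bigr)
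 G\bigl(\overline{\chi_\beta}\,G^j\chi_\beta\bigr).
\]
The numbers $g_\alpha=g_{-\alpha}$ do not depend on $n$. Put
$R(\alpha)=\prod_i\max(1,\eps P_i)$. The localization above and
Lemma~\ref{lem:1d}(a) give
\begin{equation}\label{eq:galpha}
 |b_j(\beta)|\preceq s_j,\qquad |g_\alpha|\preceq\eps J^{3/2}R(\alpha)^{-2}.
\end{equation}

\textbf{One large coefficient.} Let $\alpha_0=1/Q_0$ with $Q_0=\prod P_i$.
Choose $P_1\asymp\eps^{\delta-1}$, and $P_i\asymp c/\eps$ for $i\ge2$, where
$c$ is a small constant. For $\alpha_0$, the product of inner products in
\eqref{eq:g} is nonnegative. It is $O(j^{-2})$ by Lemma~\ref{lem:1d}(a),
since $r\ge3$. It is bounded below when $j=1$, since the characters are
constant on intervals much longer than $\eps$.

Put $\beta=\alpha_0^1$. Reading binary digits gives the values of
$\chi_\beta$ within distance $1/P_1$ of the two hyperplanes:
\[
\begin{array}{c|cc}
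 &\text{left}&\text{right}\\\hline
 x^1=1/2&e(-2\beta)&e(\beta)\\
 x^1=1/4&e(-4\beta)&e(2\beta)
\end{array}
\]
In one dimension, $\iint_{t,t'>0}G_s(t+t')\,dt\,dt'=s/\sqrt{2\pi}$. For
$j\le\eps^{-\delta}$ we therefore have, up to a negligible error,
\[
 b_j(\beta)=\sqrt{2/\pi}\;s_j\,(\cos6\pi\beta-\cos12\pi\beta)
 =\sqrt{8/\pi}\;s_j\sin9\pi\beta\,\sin3\pi\beta .
\]
These terms all have the same sign. Apply Lemma~\ref{lem:space} with $b=9$,
$I=\{1\}$, $P_1'=P_1$ and $Z_1=P_1\|9\beta\|$. It gives
$1\preceq\|9\beta\|+P_1/Q_0$. Thus $\|9\beta\|\succeq1$, and also
$\|3\beta\|\ge\|9\beta\|/3\succeq1$. By \eqref{eq:galpha}, the indices
$j>\eps^{-\delta}$ contribute $\preceq\eps^{1+\delta/2}$. We conclude that
$|g_{\alpha_0}|\succeq\eps$.

\textbf{Isolating it.} Let $n_0=\Delta t^{-\gamma}$, and fix a nonzero,
nonnegative $\zeta\in C_c^\infty(1,2)$. Multiply \eqref{eq:g} by
$n_0^{-1}\zeta(n/n_0)e(-n\alpha_0)$ and sum over $n$. By Poisson summation,
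only frequencies within $\eps^{-\delta}/n_0$ of $\pm\alpha_0$ make a
non-negligible contribution. Since $n_0\alpha_0\asymp\eps^{-\delta}/\eta$,
the constant term disappears, and all surviving frequencies have
$|\sin\pi\alpha|\asymp1/Q_0$.

Suppose that $0<\|\alpha-\alpha_0\|\le\eps^{-\delta}/n_0$. The least common
denominator of $\alpha$ and $\alpha_0$ is at most $\eps^{-r}R(\alpha)$. So
$R(\alpha)\ge c\,\eps^\delta/\eta$, and each denominator admits
$O(\eps^{-\delta}\eta R(\alpha))$ such frequencies. By \eqref{eq:galpha},
together they satisfy
\[
 \sum|g_\alpha|\preceq\eps^{1-2\delta}J^{3/2}\eta^2\le\eps^{3/2}.
\]
They cannot cancel $g_{\alpha_0}$. The average of $n^2|g(n)|$ over
$[n_0,2n_0]$ is therefore $\succeq\eps Q_0^2$. Equivalently, the average of
$|g(n)|/(\eps\eta^2)$ is $\succeq\eps^{2\delta}$. By \eqref{eq:DL1} its
maximum is $\preceq1$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wall}}\label{pf:wall}
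We cut out the computed solution near the weaker wall and translate it to the
stronger one. Its Rayleigh quotient cannot then exceed the top eigenvalue,
and this forces it to be small on the wall.

\begin{proof}
Here $\lambda=\eta^2/\eps\asymp\Delta t^{-2(\gamma_*-\gamma)}$. Choose
$c_r<1/20$ so small that $\lambda^3\le\eps^{-\min(c_0,1/4)}$ for small $\eps$.
It suffices to treat small $\delta$, and to prove the inequality for the $n$
supplied by Theorem~\ref{thm:gap}, since $\delta$ is arbitrary there. Thus
\begin{equation}\label{eq:gbig}
 |g(n)|\ge\lambda\eps^{2+3\delta},\qquad [W\varpi]\preceq\lambda\eps^2 .
\end{equation}
Assume that $g(n)>0$ and take $a=1/4$. If $g(n)<0$, take $a=1/2$ and reverse
the translation below.

\textbf{The quadratic form.} Let $\cH u=G(1_\Omega\mu u)$. This is a positive
semidefinite operator on $L^2(\Omega,\mu)$ with a positive kernel. Let
$\Lambda$ be its top eigenvalue. For $v=\cO(1)$ supported in $[1/8,7/8]^r$, put
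\[
 \mathcal Q(v)=\langle\phi v,(\Lambda-\cH)\phi v\rangle\ge0,\qquad
 M(v)=\sum_{k=1}^{2r+1}\eps^k\|\nabla^kv\|_{L^2}.
\]
By Theorem~\ref{thm:cell}, up to a negligible error,
\begin{equation}\label{eq:Q}
 \mathcal Q(v)=\mathcal E(v)+(\Lambda-\kappa)\int v^2\varpi-\int v^2W\varpi,
\end{equation}
where
\[
 \mathcal E(v)=\frac12\iint G(x-y)(v(x)-v(y))^2(\mu\phi)(x)(\mu\phi)(y).
\]
Let $\mathcal E_0$ be the translation invariant form obtained by replacing
$\mu\phi$ by $1$. With $M=M(v)$,
\begin{equation}\label{eq:E}
 |\mathcal E(v)-\mathcal E_0(v)|\preceq\eta M^2,\qquad
 M^2\preceq\mathcal E_0(v)+\eps^{10},\qquad
 \|\nabla(v^2)\|_{(2r)}\preceq M/\eps .
\end{equation}
The first bound is \eqref{eq:KH} in each variable. The second follows from
Plancherel's theorem: since $v=\cO(1)$, frequencies above $\eps^{-1-\delta'}$
are negligible for every $\delta'>0$. The third is Leibniz's rule. In
particular, $|\int v^2W\varpi|\preceq\lambda\eps M$.

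Taking a fixed cutoff for $v$ in \eqref{eq:Q} shows that
$(\kappa-\Lambda)_+\preceq\lambda\eps^2$. Also
$\Lambda\le\kappa+\|W\|_\infty$, because $\cH\phi\le(\kappa+W)\phi$. Hence
$|\Lambda-\kappa|\preceq\eta^2$.

\textbf{The computed solution is almost an eigenfunction.} Let $u$ be the
multiple of $w_K=\cH^Kw_0$ whose maximum on the support of $\mu$ is $1$. The
positive top eigenfunction $u_*$ of norm one satisfies
$u_*\le C\eps^{-r}\int u_*\mu$, so $\int u_*\mu\ge c\,\eps^{r/2}$. Every node
is at distance at least $c/n$ from $\partial\Omega$, so $w_0\ge cn^{-r}$.
Thus $\langle w_0,u_*\rangle\ge\eps^C$. For large $C'$, the spectrum below
$\Lambda(1-C'\eps^2\log(1/\eps))$ consequently contributes $O(\eps^{10})$ to
$u$. It follows that $\|(\Lambda-\cH)u\|\preceq\eps^2$.

Choose fixed nonnegative smooth cutoffs $\zeta,\zeta_1$ supported in
$(1/8,3/8)\times(1/8,7/8)^{r-1}$, with $\zeta=1$ near $\Sigma_{1/4}$ and
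$\zeta_1=1$ near the support of $\zeta$. Then
\begin{multline*}
 \langle\zeta u,(\Lambda-\cH)\zeta u\rangle
 =\langle\zeta^2u,(\Lambda-\cH)u\rangle\\
 +\frac12\iint_{\Omega^2}G(x-y)(\zeta(x)-\zeta(y))^2(u\mu)(x)(u\mu)(y)
 \preceq\eps^2 .
\end{multline*}
Put $v=\zeta_1\cH(\zeta u)/\phi$. Then $v=\cO(1)$, and $\phi v$ differs
negligibly from $\cH(\zeta u)$. The spectral theorem gives
$\mathcal Q(v)\preceq\eps^2$. Now \eqref{eq:Q} and \eqref{eq:E} imply
$M^2\preceq\lambda\eps^2+\lambda\eps M$. Therefore
\begin{equation}\label{eq:M}
 M\preceq\lambda\eps,\qquad \|\nabla v\|_{L^2}\preceq\lambda .
\end{equation}

\textbf{Translation.} Let $\widetilde v=v(\cdot-\mathbf e/4)$. Subtract the
identities \eqref{eq:Q} for $\widetilde v$ and $v$. The function
$\widetilde v^2-v^2$ has mean zero, so \eqref{eq:E}, \eqref{eq:M} and
Theorem~\ref{thm:cell} give
\[
 \Bigl|\mathcal Q(\widetilde v)-\mathcal Q(v)+\int v^2D\Bigr|
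 \preceq\eta\lambda^2\eps^2+\lambda\bigl(\eta^2[\varpi]+[W\varpi-V]\bigr)
 \preceq\eps^2 .
\]
Since $\mathcal Q(\widetilde v)\ge0$, we conclude that
\begin{equation}\label{eq:key}
 \Bigl(\int v^2D\Bigr)_+\preceq\eps^2 .
\end{equation}

\textbf{Restriction to the wall.} Put $I(t)=\int v^2(t,x')\,dx'$. By
\eqref{eq:M}, $|I(t)-I(t')|\preceq\lambda|t-t'|^{1/2}$. Let $\overline D(x^1)$
be the average of $D$ over $x^2,\dots,x^r$. Averaging one variable at a time
and using Theorem~\ref{thm:form}(b), we can write
$D-\overline D=\sum_{i\ge2}\partial_iH_i$ with $|H_i|\preceq\eps\eta^2$. Like
$D$, each $H_i$ is negligible outside $|x^1-1/4|\le s_J\log(1/\eps)$.
Integration by parts and the Cauchy--Schwarz inequality bound
$\int v^2(D-\overline D)$. The continuity of $I$ and \eqref{eq:DL1} handle
$\int v^2\overline D$. Together they give
\[
 \Bigl|\int v^2D-g(n)\,I(1/4)\Bigr|\preceq\eps\eta^2\lambda s_J^{1/2}\preceq\eps^2 .
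\]
By \eqref{eq:gbig} and \eqref{eq:key}, $I(1/4)\preceq\eps^{-3\delta}/\lambda$.
The same bound holds for $I(t)$ when $|t-1/4|\le\eps$.

Write $\Sigma=\Sigma_{1/4}$. The function $G1_\Sigma$ is bounded below on the
cells of the nodes in $\Sigma$, and the discrepancy bound gives
$|\mathcal P_n\cap\Sigma|\asymp n\eps$. Hence the mean of $u$ over these nodes
is at most
\[
 \frac C\eps\int_\Sigma v\le C\sup_{|t-1/4|\le\eps}I(t)^{1/2}
 \preceq\eps^{-3\delta/2}\,\Delta t^{\gamma_*-\gamma}.
\]
For small $\delta$, this proves the stated inequality. The exact density is
bounded above on $\Omega$ and below on $\Sigma$, so the inequality forces
$\operatorname{Err}(n,\Delta t)$ to stay away from zero.
\end{proof}

\end{document}
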